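\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{Optimal A-Priori Reduction of Scenario Approximation for Automatic Generation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grids with a large share of renewable generation are often dispatched under chance constraints, which are enforced on sampled scenarios. Most scenarios can be discarded before the optimization starts. This paper determines how many must be kept in the multi-period joint chance-constrained Direct Current Optimal Power Flow (DC-OPF) with Automatic Generation Control (AGC). The bound of Lukashevich, Bulkin and Maximov grows with the number of generators, the horizon and the inverse risk level. We remove all three dependences, together with the Gaussian assumption: $N$ retained scenarios give an unreliable dispatch with probability at most $(2/3)^N(1+N/2+N(N-1)/8)$. Thus 22 scenarios give 99\% reliability on every grid. No choice of redundant scenarios does better in the worst case, even with three generators and Gaussian fluctuations. For a Gaussian imbalance with a fixed number $m\ge2$ of components, we prove that the worst-case number of retained scenarios has order $\min\{\kappa,1/\eta\}(\kappa+\ln(1/\rho))$. Here $\kappa=\ln^{(m-1)/2}(T/\eta)$, $T$ is the horizon, $\eta$ is the risk level and $1-\rho$ is the reliability.
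\end{abstract}

\section{Introduction}\label{sec:intro}
Wind and solar generation make the power balance of a grid uncertain. AGC spreads the imbalance over the controllable units, so the dispatch must leave them enough headroom and ramping capacity throughout the planning horizon.

The Joint Chance-Constrained (JCC) optimal power flow asks that all limits hold together with probability $1-\eta$; see \cite{bienstock} for chance constraints in this setting. Scenario Approximation (SA) imposes the limits on sampled trajectories instead. With $d$ decision variables, order $(d+\ln(1/\rho))/\eta$ samples make its solution feasible with probability $1-\rho$ \cite{calafiore,campi}. Classical scenario reduction compresses the sample in a probability metric \cite{dupacova} and does not retain this guarantee.

Lukashevich, Bulkin and Maximov \cite{source}, building on \cite{importance}, introduced the A-priori Reduced Scenario Approximation (AR-SA). It discards all scenarios in an explicit set $\hat\cP_r$ of Gaussian measure $\nu$. Their main result \cite[Theorem 2]{source} guarantees feasibility with probability $1-\rho$ once the number of retained scenarios satisfies
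\begin{equation}\label{eq:old}
N\ge 2\Gamma\ln\frac1\rho+2d+2d\,\Gamma\ln(2\Gamma),\qquad \Gamma=\frac{1-\nu}{\eta},
\end{equation}
where $d$ is twice the number of generators. For independent fluctuations $\Gamma$ grows linearly in the horizon $T$ until $T\eta$ is of order one. It is also unbounded as $\eta\to0$.

Other work addresses the two factors $d$ and $\Gamma$ separately. One can replace $d$ by a bound on the number of support constraints \cite{helly}, which is one per snapshot for unit commitment without line limits \cite{geng}. One can also certify a box around the scenarios \cite{margellos,envelope}, or their convex hull through its observed number of vertices \cite{compression}. These guarantees use order $1/\eta$ samples or more. Conditional sampling gives a sample size bounded in $\eta$ for heavy tails \cite{blanchet}. For light tails, amplifying the noise \cite{nemirovski} gives a size polylogarithmic in $1/\eta$, and rescaling the decision \cite{choi} gives an asymptotic polynomial saving. Both change the program being solved. We know of no earlier lower bound that covers every choice of redundant scenarios for this problem.

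This paper makes three contributions. First, we identify the largest set of scenarios that is redundant for all grids, and show that it has $\Gamma\le3$ (Theorem~\ref{th:set}). Second, we find the exact worst-case failure probability of AR-SA (Theorem~\ref{th:main}). It replaces \eqref{eq:old} by
\[
N\ge 12+6\ln(1/\rho)
\]
for any imbalance law with a density, any cost and any deterministic constraints. Third, we allow a Gaussian imbalance with $m$ components, such as control areas, and prove matching upper and lower bounds for every fixed $m$ (Theorem~\ref{th:multi}). These are independent of the grid size and polylogarithmic in $T/\eta$.

Section~\ref{sec:setup} describes the grid and the uncertainty. Section~\ref{sec:control} states the JCC problem and its approximation. Section~\ref{sec:apriori} contains the results and their proofs. Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:concl} concludes.

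\section{Background and Problem Setup}\label{sec:setup}
\subsection{DC Optimal Power Flow}
In the DC model, line flows are linear in the injections. The generation and line limits on the output $p\in\RR^{n_g}$ of the controllable units therefore form a linear system $Wp\le b$. Ramp limits are given by a vector $R$ with positive entries. Any individual limit may be absent.

\subsection{Source of uncertainty and AGC}
Let $\xi^t\in\RR^m$ be the change in the imbalance at time $t$. Put $S^0=0$ and $S^t=\xi^1+\dots+\xi^t$. A \emph{scenario} is a trajectory $\xi=(\xi^1,\dots,\xi^T)$. We assume throughout that $\xi$ has a density, and we allow any dependence over time. AGC with participation factors $\alpha\in\RR^{n_g\times m}$ sets $p^t=p^0+\alpha S^t$. The model of \cite{source} is the case where $m=1$ and $\xi$ is centered Gaussian.

Table~\ref{tab:notation} lists the notation. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $z=\Phi^{-1}(1-\eta)$.

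\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll|ll}
\toprule
$T$ & horizon & $\cF$ & discarded set\\
$m$ & imbalance components & $\nu$ & probability of $\cF$\\
$\eta$ & risk level & $\Gamma$ & $(1-\nu)/\eta$\\
$1-\rho$ & reliability & $\cP_r$ & redundancy set\\
$N$ & retained scenarios & $\cH(\cD)$ & hull of a dataset\\
$V(A)$ & $\PP(\xi\notin A)$ & $\kappa$ & $\ln^{(m-1)/2}(T/\eta)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Chance-Constrained Multi-Stage Control}\label{sec:control}
\subsection{Chance-constrained optimization}
A decision $x=(p^0,\alpha)$ is chosen from a set $X$ that collects the deterministic constraints. These include $Wp^0\le b$, the power balance and the conditions on $\alpha$. The \emph{safe set} $A_x$ consists of the scenarios with
\[
W(p^0+\alpha S^t)+W_\xi S^t\le b,\quad |\alpha\xi^t|\le R,\quad 1\le t\le T,
\]
where the inequalities are entrywise. The matrix $W_\xi$, which is zero in \cite{source}, models the direct effect of the fluctuations on the flows. For $\eta\in(0,1/2]$, the JCC problem is
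\begin{equation}\label{eq:jcc}
\min_{x\in X}\ c(x)\qquad\text{s.t.}\quad V(A_x)\le\eta .
\end{equation}
We call $V(A_x)=\PP(\xi\notin A_x)$ the \emph{risk} of $x$, and the data $(W,W_\xi,b,R,X,c)$ an \emph{instance}. Our upper bounds assume nothing about $X$ or $c$, so commitment variables may be added to $x$.

\subsection{Scenario approximation}
For a dataset $\cD=\{\xi(1),\dots,\xi(N)\}$, the SA is
\begin{equation}\label{eq:sa}
\min_{x\in X}\ c(x)\qquad\text{s.t.}\quad \cD\subseteq A_x .
\end{equation}
Every safe set is a \emph{cell}, by which we mean a set
\[
A(K,L)=\{\xi:\ S^t\in K,\ \xi^t\in L,\ 1\le t\le T\}
\]
with $K,L\subseteq\RR^m$ closed, convex and containing $0$, and $L=-L$. The smallest cell containing $\cD$ is its \emph{hull} $\cH(\cD)=A(K_\cD,L_\cD)$, where
\[
K_\cD=\conv\{0,S^t(j)\}_{t,j},\quad L_\cD=\conv\{0,\pm\xi^t(j)\}_{t,j}.
\]
Hence $x\in X$ is feasible for \eqref{eq:sa} exactly when $\cH(\cD)\subseteq A_x$. We call $\cD$ \emph{certifying} if $V(\cH(\cD))\le\eta$. In that case, for all instances at once, every feasible point of \eqref{eq:sa} is feasible for \eqref{eq:jcc}.

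We use the following theorem of Campi and Garatti \cite[Theorem 1]{campi}. Minimize a linear function over a closed convex subset of $\RR^d$, subject to $N$ i.i.d.\ closed convex constraints. Suppose that every finite family of constraints gives a feasible set with nonempty interior and a unique solution. Then the solution violates a fresh constraint with probability greater than $\varepsilon$ only on an event of probability at most
\begin{equation}\label{eq:cg}
B_d(N,\varepsilon)=\sum_{i=0}^{d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.
\end{equation}
This function decreases in $\varepsilon$, and Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
B_d(N,\varepsilon)\le\exp(d-1-N\varepsilon/2).
\end{equation}

\section{A-Priori Scenario Redundancy}\label{sec:apriori}
We first describe the scenarios that can be discarded. We then count those that must be kept, for one imbalance component and for several.

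\subsection{Redundant scenarios}
\begin{definition}\label{def:red}
A measurable set $\cF$ is \emph{redundant} for an instance if $\cF\subseteq A_x$ for every $x$ feasible for \eqref{eq:jcc}. \emph{AR-SA with $\cF$} is Problem~\eqref{eq:sa} with $N$ i.i.d.\ \emph{retained} scenarios, drawn conditionally on $\xi\notin\cF$. It \emph{fails} if it has optimal solutions and none of them is feasible for \eqref{eq:jcc}.
\end{definition}

We write $\nu=\PP(\xi\in\cF)$ and $\Gamma=(1-\nu)/\eta$. Define
\[
\cP_r=\bigcap\{A:\ A\text{ is a cell and }V(A)\le\eta\}.
\]
This closed set is redundant for every instance. It is a version for trajectories of the floating body of convex geometry \cite{larman,wet}. The ratio $V(\cP_r)/\eta$ is analogous to the disagreement coefficient of active learning \cite{hanneke}.

The first lemma shows that discarding $\cP_r$ from a sufficiently rich dataset leaves the feasible set of \eqref{eq:sa} unchanged. The reduction then adds nothing to the dispatch cost.

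\begin{lemma}\label{lem:lossless}
If $V(\cH(\cD))<\eta$, then $\cH(\cD\setminus\cP_r)=\cH(\cD)$.
\end{lemma}
\begin{proof}
The set $\cH=\cH(\cD)$ is convex and contains $0$, and its boundary has probability zero. Hence $V(\lambda\cH)\to V(\cH)$ as $\lambda\uparrow1$. For some $\lambda<1$, therefore, $\cP_r\subseteq\lambda\cH=A(\lambda K_\cD,\lambda L_\cD)$. A nonzero extreme point of $K_\cD$ does not belong to $\lambda K_\cD$, so it comes from a scenario outside $\cP_r$. The same holds for $L_\cD$.
\end{proof}

For $m=1$ the sets $K$ and $L$ are intervals. Put
\[
Z_1=\max_{0\le t\le T}S^t,\quad Z_2=\max_{0\le t\le T}(-S^t),\quad Z_3=\max_{1\le t\le T}|\xi^t|.
\]
The cells are the boxes $\{Z\le s\}$ with $s\in[0,\infty]^3$. In particular $\cH(\cD)=\{Z\le\hat Z\}$, where $\hat Z_k=\max_jZ_k(\xi(j))$. So the three scenarios attaining these maxima determine \eqref{eq:sa}. Define
\[
q_k=\min\{s\ge0:\PP(Z_k>s)\le\eta\},\quad E_k=\{Z_k>q_k\}.
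\]

\begin{theorem}\label{th:set}
Let $m=1$.

(a) $\cP_r=\{Z\le q\}$ and $\eta\le V(\cP_r)\le3\eta$.

(b) If $A$ is a cell with $V(A)>\eta$, then $\PP(\xi\notin A\cup\cP_r)\ge\eta$.

(c) For centered Gaussian $\xi$, the set $\cP_r$ contains the set $\hat\cP_r$ of \cite{source}. The latter is defined by $|S^t|\le\gamma z\sd(S^t)$ and $|\xi^t|\le\gamma z\sd(\xi^t)$ for all $t$, with $\gamma\in(0,1)$.
\end{theorem}
\begin{proof}
Since $\xi$ has a density, $Z_k$ has no atom in $(0,\infty)$. So $\PP(E_k)=\eta$ whenever $q_k>0$, and $q_3>0$ always.

(a) If $V(\{Z\le s\})\le\eta$, then $s\ge q$. Conversely, each $\{Z_k\le q_k\}$ is a cell with $V\le\eta$. The complement of $\cP_r$ is thus $E_1\cup E_2\cup E_3$, which gives both bounds.

(b) Let $A=\{Z\le s\}$. If $s\ge q$, then $\cP_r\subseteq A$ and the claim is immediate. Otherwise $0\le s_k<q_k$ for some $k$. Then $E_k$ has probability $\eta$ and is disjoint from $A\cup\cP_r$.

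(c) Comparing each maximum with one of its terms gives $q_1,q_2\ge z\max_t\sd(S^t)$ and $q_3\ge z\max_t\sd(\xi^t)$.
\end{proof}

A solution computed from retained scenarios may also violate its limits inside the discarded set. Part (b) controls this effect, which the proof of \eqref{eq:old} in \cite{source} does not treat explicitly.

\subsection{Solution guarantees and dataset complexity}
\begin{theorem}\label{th:main}
Let $m=1$ and $N\ge1$.

(a) For every measurable $\cF\subseteq\cP_r$, the $N$ retained scenarios are certifying with probability at least $1-B_3(N,1/\Gamma)$. For $\cF=\cP_r$, this is at least $1-B_3(N,1/3)$, where
\[
B_3(N,1/3)=\Big(\frac23\Big)^{N}\Big(1+\frac N2+\frac{N(N-1)}8\Big).
\]

(b) Let $T\ge2$, let $\xi^1,\dots,\xi^T$ be independent centered Gaussians, and let $\epsilon>0$. For every sufficiently small $\eta$ there is an instance with three generators and linear cost that has the following property. For every set $\cF$ redundant for this instance, AR-SA with $\cF$ fails with probability at least $B_3(N,1/3)-\epsilon$.
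\end{theorem}

By \eqref{eq:chernoff}, reliability $1-\rho$ holds once $N\ge2\Gamma(2+\ln(1/\rho))$. This improves \eqref{eq:old} even for the original set $\hat\cP_r$. For $\cP_r$ it gives $N\ge12+6\ln(1/\rho)$. Taking $\cF=\emptyset$ bounds the size of the raw dataset and requires no knowledge of the law.

\begin{proof}
(a) The vector $\hat Z$ is the unique minimizer of $s_1+s_2+s_3$ subject to $s\ge0$ and $s\ge Z(\xi(j))$ for all $j$. Apply \eqref{eq:cg} to this program under the conditional law. If $\cD$ is not certifying, Theorem~\ref{th:set}(b) gives
\[
\PP(\xi\notin\cH(\cD)\mid\xi\notin\cF)\ge\eta/(1-\nu)=1/\Gamma .
\]
By \eqref{eq:cg} with $\varepsilon\uparrow1/\Gamma$, this has probability at most $B_3(N,1/\Gamma)$. For $\cF=\cP_r$ we have $\Gamma\le3$.

(b) Assume $\eta<1/2$, so that all $q_k>0$ and $\PP(E_k)=\eta$.

\emph{Step 1: the tail events are nearly disjoint.} Each $E_k$ is a finite union of half-spaces of probability at most $\eta$. They are defined by the forms $S^t$, $-S^t$ and $\pm\xi^t$ for $k=1,2,3$ respectively. If two forms have correlation $\varrho\in(-1,1)$, adding the standardized forms shows that their half-spaces intersect with probability at most $\bar\Phi(z\sqrt{2/(1+\varrho)})=o(\eta)$ as $\eta\to0$. If $\varrho=-1$, they are disjoint. Correlation one between different events arises only from $S^1=\xi^1$. For $k=1,2$, however,
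\[
\PP(|S^1|>q_k)\le2\bar\Phi\big(z\sd(S^T)/\sd(S^1)\big)=o(\eta).
\]
Hence $\omega:=\sum_{k<k'}\PP(E_k\cap E_{k'})=o(\eta)$.

\emph{Step 2: the set $\cF=\cP_r$.} Up to $o(1)$ in total variation, a retained scenario is obtained by drawing a uniform label $k\in\{1,2,3\}$ and conditioning on $E_k$. With probability $1-o(1)$, none of the $N$ scenarios lies in two of the events. Work on that event.

If label $k$ is missing, then $\hat Z_k<q_k$ almost surely, and $\cD$ is not certifying. Otherwise let $\mu_k=\eta^{-1}\PP(Z_k>s)|_{s=\hat Z_k}$. Bonferroni's inequality gives
\[
V(\cH(\cD))\ge\eta(\mu_1+\mu_2+\mu_3)-\omega .
\]
Given $E_k$, the variable $\eta^{-1}\PP(Z_k>s)|_{s=Z_k}$ is uniform on $(0,1)$, and $\mu_k$ is the least such variable with label $k$. For $N\ge3$, these three minima have joint density
\[
\tfrac1{27}N(N-1)(N-2)\big(1-\tfrac{s_1+s_2+s_3}3\big)^{N-3}
\]
on $(0,1)^3$. Its integral over $s_1+s_2+s_3\le1$ is
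\[
3\binom N3\int_0^{1/3}w^2(1-w)^{N-3}\,dw=1-B_3(N,1/3).
\]
For $N\le2$ a label is always missing. In both cases $\cD$ is certifying with probability at most $1-B_3(N,1/3)+o(1)$.

\emph{Step 3: smaller sets.} Let $\cF\subseteq\cP_r$. Replace each retained scenario that lies in $\cP_r$ by an independent draw conditioned on $\xi\notin\cP_r$. The new dataset has the law of Step 2. If the old dataset is certifying, then $\hat Z\ge q$, and almost surely all three inequalities are strict. The maxima are then attained outside $\cP_r$, so the new dataset is certifying too. The bound of Step 2 thus holds for all $\cF\subseteq\cP_r$.

\emph{Step 4: the instance.} Fix a large $\Lambda$. Let $y\in\RR^3$ be the deviation of $p^0$ from a nominal dispatch, with $y_1+y_2+y_3=0$. Let $\alpha\ge0$ with $\alpha_1+\alpha_2+\alpha_3=1$. The limits are
\begin{gather*}
y_1+\alpha_1S^t\le0,\quad y_2+\alpha_2S^t\le0,\quad y_3+\alpha_3S^t\ge0,\\
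|\alpha_2\xi^t|\le R_2:=\Lambda^{-3}/4,
\end{gather*}
and the cost is $-y_1+2\Lambda^2y_3$.

Every set redundant for this instance lies in $\cP_r$. Indeed, $\alpha=(1,0,0)$ with $y=(-q_1,0,q_1)$ has safe set $\{Z_1\le q_1\}$. Likewise $\alpha=(0,0,1)$ with $y=(-q_2,0,q_2)$ has safe set $\{Z_2\le q_2\}$. For $s>q_3\ge R_2$, take $\alpha=(1-R_2/s,R_2/s,0)$ and $y=(-h,-h,2h)$. This decision is feasible for \eqref{eq:jcc} when $h$ is large, and its safe set lies in $\{Z_3\le s\}$.

Now write $\hat Z=(u,l,r)$ and suppose $\hat Z\in[1/\Lambda,\Lambda]^3$. The constraints of \eqref{eq:sa} are $-y_1\ge\alpha_1u$, $-y_2\ge\alpha_2u$, $y_3\ge\alpha_3l$ and $\alpha_2\le R_2/r$. As $y_3=-y_1-y_2$, the cost is at least
\[
(1-\alpha_3-R_2/r)u+2\Lambda^2\max\{\alpha_3l,(1-\alpha_3)u\}.
\]
Since $2\Lambda^2l>u$, this is uniquely minimized at $\alpha_3=u/(u+l)$. The minimum is attained exactly when
\[
\alpha_2=\frac{R_2}r,\quad\alpha_1=\frac l{u+l}-\frac{R_2}r,\quad y=(-\alpha_1u,-\alpha_2u,\alpha_3l).
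\]
All three $\alpha_i$ are positive, so the safe set of this solution is precisely $\cH(\cD)$. AR-SA therefore fails if $\cD$ is not certifying.

If $u=0$ or $l=0$, the optimal cost is zero, attained at $y=0$ with $\alpha=(1,0,0)$ or $(0,0,1)$ respectively. Every optimal solution then has $y=0$. It violates a limit for one sign of $\xi^1$, so its risk is at least $1/2$ and AR-SA fails.

Finally, $1-\nu\ge\eta$, so the remaining cases have probability at most
\[
\frac N\eta\sum_{k=1}^3\PP\big(Z_k\in(0,1/\Lambda)\cup(\Lambda,\infty)\big),
\]
uniformly in $\cF$. Choose $\eta$ so that the $o(1)$ term in Step 2 is below $\epsilon/2$, and then $\Lambda$ so that this sum is below $\epsilon/2$.
\end{proof}

Step 4 also shows that no set larger than $\cP_r$ is redundant for all grids in the Gaussian model.

\subsection{Several imbalance components}
For $m\ge2$, no fixed number of statistics describes the cells. We show that for Gaussian fluctuations about
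\[
\kappa=\ln^{(m-1)/2}(T/\eta)
\]
statistics suffice, if they are chosen from the data. Below, $C,C',C_1,C_2,c_0,c_1,c_2$ and $\eta_0$ are positive constants that depend only on $m$, and $C$ may change from line to line.

For $T=1$, the exponent $(m-1)/2$ is the classical one for Gaussian random polytopes \cite{raynaud}. The limit shape of the hull of many Gaussian paths is found in \cite{davydov}. We need a finite-sample deviation bound that is uniform over all covariances and horizons. The first tool adapts Nazarov's surface area argument \cite{nazarov}; see \cite{vijaykumar} for a related density bound.

\begin{lemma}\label{lem:dilate}
Let $X_1,\dots,X_J$ be centered and jointly Gaussian, and let $G(s)=\PP(\max_iX_i>s)$. For $a\ge1$ put $s_a=1-1/(2(1+a^2))$. Then
\[
G(s_a)\le2G(1)+Je^{-a^2/2}.
\]
\end{lemma}
\begin{proof}
Write $X_i=\sigma_i\ip{v_i}g$, with $g$ standard Gaussian and $|v_i|=1$. Drop the zero variables, and among equal $v_i$ keep only the largest $\sigma_i$. This does not change $G$ on $(0,\infty)$. For $s>0$ put $a_i=s/\sigma_i$ and $w_i=\PP(\max_jX_j\le s\mid X_i=s)$. Ties have probability zero, so $G$ is absolutely continuous and
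\[
-sG'(s)=\sum\nolimits_iw_ia_i\varphi(a_i)\quad\text{almost everywhere}.
\]
Consider the polyhedron $\{g:\max_jX_j\le s\}$ and its face $F_i$ on which $X_i=s$. The prism $\{y+\lambda v_i:y\in F_i,\lambda>0\}$ lies outside the polyhedron and has Gaussian measure $w_i\bar\Phi(a_i)$. The prisms are disjoint, because $y$ is the point of the polyhedron nearest to $y+\lambda v_i$. Hence $\sum_iw_i\bar\Phi(a_i)\le G(s)$.

If $a_i\le a$, Mills' inequality gives $a_i\varphi(a_i)\le(1+a^2)\bar\Phi(a_i)$. If $a_i>a$, then $a_i\varphi(a_i)\le a\varphi(a)$. With $\beta=Je^{-a^2/2}$ we obtain $-sG'(s)\le(1+a^2)(G(s)+\beta)$. So $s^{1+a^2}(G(s)+\beta)$ is nondecreasing. Compare its values at $s_a$ and $1$, and use $s_a^{1+a^2}\ge1/2$.
\end{proof}

The next proof approximates the polar of the hull by the nearest-point construction of Bronshtein and Ivanov \cite{bronshtein}. The nearest points solve a convex scenario program with only $O(\kappa)$ variables, to which \eqref{eq:cg} applies.

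\begin{lemma}\label{lem:hull}
Let $\xi$ be centered Gaussian and $\eta,\rho\in(0,1/2]$. Let $\cD$ consist of $M\ge C_1(\kappa+\ln(1/\rho))/\eta$ independent unconditioned scenarios. Then $V(\cH(\cD))<\eta$ with probability at least $1-\rho$.
\end{lemma}
\begin{proof}
Let $Y^t$ stand for either $S^t$ or $\xi^t$. Put $H=\conv\{0,Y^t(j)\}_{t,j}$ and $\delta=\eta/18\le1/36$. It suffices to show, for each of the two choices, that with probability at least $1-\rho/2$ a fresh scenario satisfies
\begin{equation}\label{eq:goal}
\PP(\exists t:\ Y^t\notin H)\le4\delta .
\end{equation}

\emph{Step 1: normalization.} Let $h(\theta)=\max_t|\ip\theta{Y^t}|$ and $k=\log_6(1/\delta)\ge2$. The function $\ell(\theta)=(\EE h(\theta)^k)^{1/k}$ is a norm on $\RR^m$. By John's theorem, after a linear change of coordinates $4|\theta|\le\ell(\theta)\le4\sqrt m|\theta|$.

The $L^{2k}$ norm of a seminorm of a centered Gaussian vector is at most $\sqrt{(2k-1)/(k-1)}\le\sqrt3$ times its $L^k$ norm \cite[Ch.~3]{gine}. For $|\theta|=1$, the Paley--Zygmund inequality applied to $h(\theta)^k$ thus gives
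\[
\PP(h(\theta)\ge2)\ge\tfrac14\,3^{-k}\ge\delta .
\]
For a coordinate vector $e$, Markov's inequality gives $\PP(h(e)>24m\,\ell(e))\le(24m)^{-k}\le\delta/(4m)$. Hence
\begin{equation}\label{eq:radius}
\PP(\max\nolimits_t|Y^t|>r)\le\delta/4,\qquad r=96m^2 .
\end{equation}
By symmetry, for each unit $\theta$, a scenario has with probability at least $\delta/2-\delta/4$ a point $Y^t$ with $\ip\theta{Y^t}\ge2$ and $|Y^t|\le r$. Take a $(1/r)$-net of the unit sphere with at most $(1+2r)^m$ points. Except with probability $(1+2r)^me^{-M\delta/4}\le\rho/4$, the set $H$ has such a point for every $\theta$ in the net. Its support function is then at least $1$ on the sphere, so $H$ contains the unit ball $\mathbb B$.

\emph{Step 2: few directions describe $H$.} Put $a^2=C'\ln(T/\eta)$, with $C'$ to be chosen, and $\zeta^2=2/(r(1+a^2))$. Let $u_1,\dots,u_n$ be a fixed $\zeta$-net of the sphere of radius $2$, with $n\le Ca^{m-1}$. Here $C$ does not depend on $C'$. Since $\ln(T/\eta)\ge\ln2$, we can fix $C'\ge4$ so large that $a\ge1$ and $Ca^{m-1}e^{-a^2/4}\le1/18$. Then $nTe^{-a^2/2}\le\delta$ and $n=O(\kappa)$.

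Let $\theta_i$ be the point nearest to $u_i$ in
\[
Q=\{\theta\in\mathbb B:\ \ip\theta y\le1\text{ for all }y\in H\}.
\]
Take $\theta\in Q$ and a unit vector $v$. Choose $\lambda\ge1$ so that $u=\theta+\lambda v$ has norm $2$, and choose $i$ with $|u-u_i|\le\zeta$. The nearest-point property gives $\ip{u_i-\theta_i}{\theta-\theta_i}\le0$, so
\[
\lambda\ip v{\theta-\theta_i}\le\ip{u-u_i}{\theta-\theta_i}-|\theta-\theta_i|^2\le\zeta^2/4 .
\]
Thus $\ip\theta v\le\max_i\ip{\theta_i}v+\zeta^2/4$. If $H\supseteq\mathbb B$, then $Q$ is the polar of $H$, and every $y\notin H$ has $\ip\theta y>1$ for some $\theta\in Q$. In that case
\begin{equation}\label{eq:witness}
y\notin H,\ |y|\le r\ \Longrightarrow\ \max_i\ip{\theta_i}y>1-\frac{r\zeta^2}4=s_a .
\end{equation}

\emph{Step 3: the risk of these directions.} The tuple $(\theta_1,\dots,\theta_n)$ is the unique minimizer of $\sum_i|\theta_i-u_i|^2$ subject to $\theta_i\in\mathbb B$ and $\ip{\theta_i}{Y^t(j)}\le1$ for all $i,t,j$. In epigraph form this is a convex scenario program with $nm+1$ variables, and its feasible set has nonempty interior.

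Given $\cD$, put $G(s)=\PP(\max_{i,t}\ip{\theta_i}{Y^t}>s)$. By \eqref{eq:cg} and \eqref{eq:chernoff}, $G(1)\le\delta$ except with probability $\exp(nm-M\delta/2)\le\rho/4$, provided $C_1$ is large. Lemma~\ref{lem:dilate} with $J=nT$ then gives $G(s_a)\le3\delta$. Together with \eqref{eq:radius} and \eqref{eq:witness}, this proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:multi}
Let $m\ge2$, $T\ge1$ and $\eta,\rho\in(0,1/2]$. Put
\[
N_*=\min\{\kappa,1/\eta\}\,\big(\kappa+\ln(1/\rho)\big).
\]

(a) Let $\xi$ be any nondegenerate centered Gaussian. Then $\eta\le V(\cP_r)\le C\kappa\eta$. For every measurable $\cF\subseteq\cP_r$, any $N\ge C\,\Gamma(\kappa+\ln(1/\rho))$ retained scenarios are certifying with probability at least $1-\rho$. In particular, $N\ge CN_*$ suffices for $\cF=\cP_r$.

(b) Let $\eta\le\eta_0$. There are a nondegenerate centered Gaussian law and an instance with linear cost that have the following property. For every set $\cF$ redundant for this instance and every $N\le c_0N_*$, AR-SA with $\cF$ fails with probability greater than $\rho$.
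\end{theorem}
\begin{proof}
(a) Put $w=V(\cP_r)$. For a suitable $s\ge0$, the cell with $K=\{y:y_1\le s\}$ and $L=\RR^m$ has $V=\eta$. Hence $w\ge\eta$.

For the upper bound on $w$ we use the argument of B\'ar\'any and Larman \cite{larman}. Let $\cD$ consist of $\lceil1/\eta\rceil$ unconditioned scenarios. A fixed trajectory outside $\cP_r$ lies outside some cell $A$ with $V(A)\le\eta$. With probability at least $(1-\eta)^{\lceil1/\eta\rceil}\ge1/8$ we have $\cD\subseteq A$, and then the trajectory is outside $\cH(\cD)$.

Therefore $U=V(\cP_r\cup\cH(\cD))$ satisfies $0\le U\le w$ and $\EE U\ge w/8$. It follows that $U\ge w/16$ with probability at least $1/15$. Put $\eta'=C_2\kappa\eta\ge\eta$. If $\eta'>1/2$, then $w\le2\eta'$ trivially. Otherwise, for large $C_2$, Lemma~\ref{lem:hull} at risk level $\eta'$ gives $U<\eta'$ with probability at least $15/16$. The two events intersect, so $w\le16\eta'$.

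Next, generate the retained scenarios by rejection from an unconditioned i.i.d.\ sequence. Let $\cD_M$ be its first $M=\lceil C_1(\kappa+\ln(2/\rho))/\eta\rceil$ terms, where we may take $C_1\ge3$. By Lemma~\ref{lem:hull}, $V(\cH(\cD_M))<\eta$ except with probability $\rho/2$. By Chernoff's bound, at most $2M(1-\nu)$ of these terms lie outside $\cF$, except with probability $e^{-M(1-\nu)/3}\le\rho/2$.

If $N\ge2M(1-\nu)$, then on both good events the first $N$ retained scenarios include $\cD_M\setminus\cP_r$. They are certifying by Lemma~\ref{lem:lossless}. This proves the bound on $N$. For $\cF=\cP_r$ we have $\Gamma\le\min\{C\kappa,1/\eta\}$.

(b) Let $S^1,\dots,S^T$ be independent standard Gaussian vectors. For a unit vector $\theta$, put $g(s)=\PP(\max_{t\ge1}\ip\theta{S^t}>s)=1-\Phi(s)^T$. Then
\[
\tfrac12\min\{1,T\bar\Phi(s)\}\le g(s)\le T\bar\Phi(s).
\]
Define $a$ by $g(a)=\eta$. Then $\bar\Phi(a)\le2\eta/T$, so $a\ge\sqrt{\ln(T/\eta)}$ when $\eta_0$ is small. By a packing argument, there are $n\ge c_2\kappa$ nonnegative unit vectors $\theta_i$ with pairwise angles at least $2/a$.

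For $s\ge a$, consider the sets
\[
\{y:\ \ip{\theta_i}y>s,\ |y-\ip{\theta_i}y\theta_i|\le1\}.
\]
They are disjoint, since each point of the $i$th set makes an angle less than $1/a$ with $\theta_i$. Each has Gaussian measure $c_1\bar\Phi(s)$, where $c_1=\PP(\chi^2_{m-1}\le1)$. Independence over time gives, for every nonempty $I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:union}
\PP\Big(\max_{i\in I,\,t}\ip{\theta_i}{S^t}>s\Big)\ge\tfrac12\min\{1,c_1|I|g(s)\}.
\end{equation}

The instance has $n+1$ generators. Generator $i\le n$ has zero cost, an upper limit, and the fixed participation row $\theta_i^\top/n$. The last generator has unit cost and no limits. It balances the system, and its participation factors are nonnegative. Let $h_i/n\ge0$ be the headroom of generator $i$. Up to a constant, the cost is $\sum_ih_i/n$, and the limits read $\ip{\theta_i}{S^t}\le h_i$. The unique solution of \eqref{eq:sa} is
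\[
\hat h_i=\max_{j,\ 0\le t\le T}\ip{\theta_i}{S^t(j)}.
\]
Any value $h_i>a$ occurs in a decision feasible for \eqref{eq:jcc}, by taking the other headrooms large. So on a redundant set, $\ip{\theta_i}{S^t}\le a$ for all $i$ and $t$. By \eqref{eq:union},
\begin{equation}\label{eq:gamma}
\Gamma\ge\tfrac12\min\{1/\eta,\ c_1c_2\kappa\}.
\end{equation}
Decrease $\eta_0\le1/4$ so that $\Gamma\ge2$ and $c_1n\ge8$. There are two ways to fail.

First, AR-SA fails if $\hat h_1<a$. This has probability at least $(1-1/\Gamma)^N\ge e^{-2N/\Gamma}$, which exceeds $\rho$ when $N<\frac12\Gamma\ln(1/\rho)$.

Second, choose $s\ge a$ with $g(s)=8\eta/(c_1n)$. If $N\le c_1n\Gamma/64$, then $\PP(\hat h_i>s)\le Ng(s)/(1-\nu)\le1/8$ for each $i$. By Markov's inequality, the set $I=\{i:\hat h_i\le s\}$ has $|I|\ge n/2$ with probability at least $3/4$. By \eqref{eq:union}, the risk of the solution is then at least $2\eta$.

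By \eqref{eq:gamma}, one of the two cases applies whenever $N\le c_0N_*$ and $c_0$ is small enough.
\end{proof}

\section{Numerical Comparison}\label{sec:num}
This section evaluates the bounds for $m=1$; it reports no simulations.

\textbf{Exact sample sizes.} We have $B_3(21,1/3)\approx0.0128$ and $B_3(22,1/3)\approx0.0093$. By Theorem~\ref{th:main}, 22 retained scenarios always give reliability $0.99$, and 21 do not. The corresponding numbers for $\rho=10^{-3}$ and $\rho=10^{-6}$ are 29 and 49.

\textbf{Computing the redundancy set.} The set $\cP_r$ is given by three scalar quantiles that do not depend on the grid, and membership is tested in $O(T)$ operations. Lower estimates of the quantiles remain valid by Theorem~\ref{th:main}(a), with the corresponding $\Gamma$.

For independent centered Gaussian fluctuations there is an explicit choice. Replace $q_1$ and $q_2$ by $z\sd(S^T)$, and solve
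\[
\prod\nolimits_t\big(2\Phi(q_3/\sd(\xi^t))-1\big)=1-\eta
\]
for $q_3$. L\'evy's inequality $\PP(Z_1>s)\le2\PP(S^T>s)$, and its counterpart for $Z_2$, give $\Gamma\le5$. Since $B_3(39,1/5)<0.01$, this choice needs 39 scenarios.

\textbf{Comparison with earlier bounds.} For the same fluctuations, the set $\hat\cP_r$ has $\Gamma\ge(1-(1-2\eta)^T)/\eta$. Table~\ref{tab:num} inserts this into \eqref{eq:old}. It also shows what the sharp bound \eqref{eq:cg} would require with $\hat\cP_r$ and $d=2n_g$. That is more than $(d-1)\Gamma$ scenarios, because a binomial variable with mean at most $d-1$ has median at most $d-1$.

\begin{table}[t]
\centering
\caption{Retained scenarios required by each guarantee for $\eta=\rho=0.01$ and independent Gaussian fluctuations.}\label{tab:num}
\begin{tabular}{rr|rr|cc}
\toprule
 & & \multicolumn{2}{c|}{Set $\hat\cP_r$ of \cite{source}} & \multicolumn{2}{c}{Theorem~\ref{th:main}}\\
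$n_g$ & $T$ & Bound \eqref{eq:old} & Bound \eqref{eq:cg} & Explicit set & $\cP_r$\\
\midrule
6 & 3 & $>420$ & $>64$ & 39 & 22\\
6 & 24 & $>4300$ & $>420$ & 39 & 22\\
54 & 24 & $>36000$ & $>4100$ & 39 & 22\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We determined the worst-case number of scenarios that a-priori reduction must retain in the JCC dynamic DC-OPF with AGC. With one imbalance component, it is given exactly by a binomial tail and depends only on the reliability. With a fixed number of Gaussian components, it is polylogarithmic in the horizon and the risk level, and we found it up to a constant factor.

As in \cite{source}, the guarantees concern feasibility. The lower bounds apply to methods that discard redundant scenarios and solve the SA. They do not apply to methods that tighten the constraints, for instance by imposing a fixed uncertainty box. For $m\ge2$ our constants grow rapidly with $m$, and we do not give an efficient procedure for computing $\cP_r$.

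\end{document}
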